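# Interdicting Low-Diameter Cohesive Subgroups: Approximation Thresholds That Survive an NP Oracle

Claude

*Autonomous unpublished manuscript*

An *$s$-club* is a vertex subset that induces a subgraph of diameter at most $s$. In the $s$-club interdiction problem, a defender deletes vertices to minimize the size of the largest remaining $s$-club plus a penalty per deletion. Decomposition algorithms start from a relaxation based on stars and strengthen it by solving NP-hard subproblems. We ask what polynomially many such subproblems can achieve in the worst case. Fix $s\ge2$ and a positive penalty, and consider graphs with $n$ vertices and maximum degree $\Delta$. Rounding a compact linear program gives approximation ratio $O(\Delta^{\lceil s/2\rceil})$, as well as $O(n^{1/2})$ for even $s$ and $O(n^{2/3})$ for odd $s$. Our main result is that the ratios $\Delta^{\lceil s/2\rceil-\varepsilon}$ and $n^{\lceil s/2\rceil/s-\varepsilon}$ are $\Sigma_2^p$-hard under randomized reductions, for every $\varepsilon>0$. Unless the polynomial hierarchy collapses, the exponent of $\Delta$ is therefore optimal for every $s\ge2$, and the exponent of $n$ is optimal for $s=3$ and all even $s$. This holds even among polynomial-time algorithms that solve arbitrary mixed-integer linear programs at unit cost. For cliques, such algorithms attain ratio 2.

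*Key words:* network interdiction, clubs, hardness of approximation, polynomial hierarchy

## 1. Motivation

Accounts that reach one another through a few intermediaries inside their own group are well placed to spread a rumor. Daemi et al. (2022) model such groups as $s$-clubs. They study how a network manager should disable accounts, at a fixed penalty each, to make the largest surviving $s$-club small. Their algorithm starts from a master relaxation built on stars and adds constraints found by solving the maximum $s$-club problem. It works very well for $s=2$ and noticeably less well for $s=3$. They identify the loss of heredity as the feature that separates their problem from clique interdiction. They conclude by asking for stronger master relaxations, particularly for $s\ge3$.

To see what is at stake, imagine a manager whose integer programming solver answers every query instantly. This manager can find maximum $s$-clubs, generate cuts, and solve master problems. The only restriction is that the total effort spent writing queries and reading answers must be polynomial. Against cliques, this manager can always come within a factor of two of the optimum.

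We show that $s$-clubs behave very differently. For $s=2$ and $s=3$, the worst-case exponents obtained from stars alone are $1/2$ and $2/3$. Unless the polynomial hierarchy collapses, the manager cannot improve either exponent, whatever formulation or cuts are used.

### 1.1. Background and Notations

Let $G=(V,E)$ be a graph with $n$ vertices, at least one edge, and maximum degree $\Delta$. We write $G[S]$ for the subgraph induced by $S$, and $G\setminus T$ for $G[V\setminus T]$. The *degeneracy* of $G$ is the least $d$ such that every subgraph has a vertex of degree at most $d$. A graph of degeneracy $d$ can be oriented with all out-degrees at most $d$. We write $x(S)=\sum_{v\in S}x_v$, and logarithms are to base two. Throughout, $s\ge2$ is a constant and
$$r:=\lfloor s/2\rfloor .$$

**Definition 1 (Mokken 1979; Daemi et al. 2022).** A set $S\subseteq V$ is an *$s$-club* if $G[S]$ has diameter at most $s$. For $H\subseteq S$, it is *$H$-hereditary* if $S\setminus T$ is an $s$-club for all $T\subseteq H$. The maximum size of an $s$-club in $G$ is $\bar\omega_s(G)$.

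The maximum $s$-club problem is NP-hard to approximate within $n^{1/2-\varepsilon}$, and for even $s$ a largest ball of radius $r$ attains ratio $O(n^{1/2})$ (Asahiro et al. 2010, 2018). Remark 2 discusses odd $s$. These lower bounds do not constrain our manager, who finds maximum $s$-clubs exactly.

The relevant complexity class is $\Sigma_2^p$, for which deciding a Boolean sentence $\exists a\,\forall b\ \varphi(a,b)$ is complete (Stockmeyer 1976). Hardness for this class is the standard evidence against compact integer programming formulations (Woeginger 2021). Exact interdiction is $\Sigma_2^p$-complete for cliques (Rutenburg 1994) and many other structures (Grüne and Wulf 2025, Grüne et al. 2026). Such hardness need not survive approximation, as knapsack interdiction shows (Caprara et al. 2014).

Large $\Sigma_2^p$-hard gaps are known for formula minimization and succinct covering problems (Umans 1999, Ta-Shma et al. 2007), and for bilevel shortest paths (Henke and Wulf 2025). We know of no earlier $\Sigma_2^p$-hardness of approximation for $s$-club interdiction.

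### 1.2. Problem Statement

For a rational penalty $\alpha>0$, the problem of Daemi et al. (2022) is
$$z_{s,\alpha}:=\min_{T\subseteq V}f(T),\qquad f(T):=\bar\omega_s(G\setminus T)+\alpha|T|. \tag{1}$$

An *oracle algorithm* is a deterministic polynomial-time algorithm with an NP oracle. It can evaluate $f$ and solve any mixed-integer linear program (MILP) with rational data that it writes down.

An algorithm *attains ratio $\beta$* if it returns either a policy $T$ with $f(T)\le\beta z_{s,\alpha}$ or a bound $\hat z$ with $\hat z\le z_{s,\alpha}\le\beta\hat z$. We seek the best ratio attainable by an oracle algorithm.

### 1.3. Our Contributions

(a) We give a compact linear program (LP) that yields both a policy and a bound, with the ratios shown below (Theorem 1).

(b) We show that the following two cases are $\Sigma_2^p$-hard to distinguish under randomized reductions (Theorem 2). In the first, $n^{\varepsilon}$ deletions reduce every $s$-club to size at most $n^{r/s+\varepsilon}$. In the second, an $s$-club on $(1-\varepsilon)n$ vertices remains after any $n^{1-\varepsilon}$ deletions.

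(c) We deduce the lower bounds below for every fixed $\alpha>0$ (Theorem 3). We also obtain lower bounds for the budgeted and blocker versions (Corollary 1).

| Case | Ratio attained by the LP | Ratio no oracle algorithm attains, unless $\Sigma_2^p=\Pi_2^p$ |
|---|---|---|
| every $s\ge2$ | $O(\Delta^{\lceil s/2\rceil})$ | $\Delta^{\lceil s/2\rceil-\varepsilon}$ |
| even $s$ | $O(n^{1/2})$ | $n^{1/2-\varepsilon}$ |
| $s=3$ | $O(n^{2/3})$ | $n^{2/3-\varepsilon}$ |
| $s\in\{2,3\}$, degeneracy $d$ | $O(d^{s-1})$ | $d^{s-1-\varepsilon}$ |
| odd $s\ge5$ | $O(n^{2/3})$ | $n^{(s+1)/(2s)-\varepsilon}$ |

The exponents match in every row except the last.

Section 2 presents the LP and the role of heredity. Section 3 develops the reduction, Section 4 derives its consequences, and Section 5 concludes. All proofs are in Appendix A.

## 2. A Preliminary Relaxation

Every ball of radius $r$ in $G\setminus T$ is an $s$-club. Let $x_v$ indicate that $v$ is deleted. For $u$ and $v$ at distance at most $r$ in $G$, let $y_{vu}$ indicate that $u$ lies in the surviving ball around $v$. Consider the LP
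$$
\begin{aligned}
z_{LP}:=\min\ \ &\theta+\alpha x(V)\\
\text{s.t.}\ \ &y_{vu}\ge1-x(V(W))&&\text{for each $v,u$-path $W$ of length }0,\dots,r,\\
&\theta\ge\textstyle\sum_u y_{vu}&&\text{for each }v\in V,\\
&x\in[0,1]^V,\ y\ge0 .
\end{aligned}\tag{2}
$$
It has polynomial size, and size $O(|V|+|E|)$ when $s\in\{2,3\}$. We apply threshold rounding in the manner of Hochbaum (1982).

**Theorem 1.** *Let $(\theta,x,y)$ be optimal for (2), and let $T=\{v: x_v\ge1/(r+2)\}$. Then*
$$z_{LP}\le z_{s,\alpha}\le f(T)\le(r+2)\,\beta\, z_{LP}$$
*for each of the following values of $\beta$:*

1. *$\beta=(\Delta+1)^{\lceil s/2\rceil}$;*
2. *$\beta=n^{1/2}$ if $s$ is even, and $\beta=n^{2/3}$ if $s$ is odd;*
3. *$\beta=2d$ if $s=2$, and $\beta=6d^2$ if $s=3$, where $d$ is the degeneracy of $G$.*

**Remark 1.** For $r=1$, summing the constraints associated with $v$ gives
$$\theta\ge\deg(v)+1-x(N_G(v))-(\deg(v)+1)x_v,$$
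where $N_G(v)$ is the neighborhood of $v$. This is the star constraint of Daemi et al. (2022). For $s\in\{2,3\}$, the proof of Theorem 1 also applies to their integer master problem, provided it contains this constraint for every vertex.

When the clubs are nearly hereditary, the oracle gives a much better ratio. The following routine rounding argument is included for comparison. For $c=0$ it concerns cliques and uses the inequalities of Furini et al. (2019).

**Proposition 1.** *Modify (1) by counting only those $s$-clubs $S$ that are $H$-hereditary for some $H$ with $|S\setminus H|\le c$. An oracle algorithm attains ratio $c+2$ for the modified problem.*

## 3. Exploiting the Lack of Heredity in s-Clubs

Consider a sentence $\exists a\,\forall b\ \varphi(a,b)$. By padding, assume that $a,b\in\{0,1\}^m$, that $\varphi$ has size at most $m$, and that $m$ is a sufficiently large power of two.

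A randomized construction *verifiably* has a property if the property follows from an event that has probability $1-o(1)$ and that an oracle algorithm can test.

**Theorem 2.** *Fix $s\ge2$ and $\varepsilon\in(0,1/2)$. A randomized polynomial-time algorithm maps the sentence to a graph $G$ on $n\ge m$ vertices that verifiably has maximum degree at most $n^{1/s+\varepsilon}$ and the following properties.*

1. *If the sentence is true, some $T$ with $|T|\le n^{\varepsilon}$ satisfies $\bar\omega_s(G\setminus T)\le n^{r/s+\varepsilon}$.*
2. *If the sentence is false, every $T$ with $|T|\le n^{1-\varepsilon}$ satisfies $\bar\omega_s(G\setminus T)\ge(1-\varepsilon)n$.*

The idea is that a deletion set names candidates for $a$, and any large surviving $s$-club must contain a refutation of every candidate named. Encoding candidates by small sets in an expanding set system follows Umans (1999) and Ta-Shma et al. (2007). The additional difficulty here is that the refutation lives in the graph under attack, so the defender can delete any part of the mechanism that checks it.

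### 3.1. Refutations That Tolerate Deletions

A graph has *expansion at least $h$* if at least $h|A|$ edges leave every set $A$ containing at most half of its vertices. We use two published results.

**(E1)** There is a constant $h>0$ such that, for every square $N$, a graph $\Lambda_N$ with $N$ vertices, maximum degree at most 8, and expansion at least $h$ can be constructed in time polynomial in $N$ (Gabber and Galil 1981; see Hoory et al. 2006, Section 8).

**(E2)** Let $\Lambda$ have at most $N$ vertices, maximum degree at most 8, and expansion at least $h/4$. Let $J$ be a graph of maximum degree at most 3 on the same vertices. Then the edges of $J$ can be routed along paths in $\Lambda$ so that each vertex lies on $O(\log N)$ paths (Leighton and Rao 1999).

We call the vertices of $\Lambda_N$ *sites*.

**Definition 2.** An *implication system* consists of elements, *rules* $e\to f\vee g$, and *conflicts* $\{e,f\}$. Each element is located at a site, and each site $v$ has a *start element* $\sigma_v$. A set $X$ of elements is *consistent* if it contains no conflict and, for every rule $e\to f\vee g$ with $e\in X$, it contains $f$ or $g$. The system has *load at most $k$* if each site has at most $k$ elements and each element appears in at most $k$ rules and conflicts.

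We abbreviate $e\to f\vee f$ as $e\to f$.

**Lemma 1.** *There is an absolute integer constant $c_0\ge1$ with the following property. Fix an integer $t\ge2$ and let $N=m^{2t}$. In randomized polynomial time one can construct an implication system on $\Lambda_N$, of load at most $m^{c_0}$, that verifiably satisfies the following.*

1. *If the sentence is true, there is a set $K^*$ of at most $m^3$ sites such that every consistent set containing a start element contains $\sigma_v$ for some $v\in K^*$.*
2. *Suppose the sentence is false. Let $L$ be a set of at least $N-N/m^2$ sites such that $\Lambda_N[L]$ has expansion at least $h/4$. Then some consistent set is located entirely in $L$ and contains $\sigma_v$ for all $v\in L$.*

### 3.2. Implications as Distance Requirements

**Definition 3.** A *pattern* $(P,Q)$ is a graph $P$ together with a set $Q$ of *marked* vertex pairs. A vertex set $S$ is *closed* if every marked pair contained in $S$ is at distance at most $s$ in $P[S]$.

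Closedness imposes the $s$-club condition on marked pairs only. Two vertices of a closed set can force a third to be present, and this is enough to simulate rules.

**Lemma 2.** *Let $k$ be sufficiently large, and let $q$ be a prime with $k^{10}\le q\le2k^{10}$. From an implication system of load at most $k$, one can construct a pattern in time polynomial in $k$ and $N$. Its vertices are partitioned into blocks $V_v$ indexed by sites, each block has a subset $C_v$, and each element has a nonempty set of vertices called its ports. The following hold.*

1. *$|C_v|=q^4$ and $|V_v\setminus C_v|\le q^3$. Each vertex lies in at most $q^3$ edges and marked pairs.*
2. *If $S$ is closed, the set $X(S)$ of elements with all their ports in $S$ is consistent. It contains $\sigma_v$ whenever $|S\cap V_v|>4q^3$.*
3. *Suppose a consistent set is located entirely in a set $L$ of sites and contains $\sigma_v$ for all $v\in L$. Then some closed $S$ satisfies $\bigcup_{v\in L}C_v\subseteq S\subseteq\bigcup_{v\in L}V_v$.*

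### 3.3. Embedding a Pattern in a Random Graph

It remains to bring the unmarked pairs within distance $s$ without creating shortcuts for marked pairs. We add a random graph slightly denser than the threshold for diameter $s$ (Bollobás 1981), and then remove every random edge that helps a marked pair.

**Proposition 2.** *Fix $s\ge2$, $\varepsilon\in(0,1/2)$, and a positive integer $c$. Set*
$$\eta:=\min\Big\{\frac{\varepsilon}{4s},\ \frac1{5s(s+1)}\Big\},\qquad \kappa:=\lceil n^{1-\varepsilon}\rceil .$$
*Let $(P,Q)$ be a pattern on an $n$-element set $V$ in which each vertex lies in at most $n^\eta$ edges and marked pairs. Let $V$ be partitioned into blocks of size at most $n^\eta$, and let $C\subseteq V$ satisfy $|C|\ge n/2$. In randomized polynomial time one can construct a supergraph $G$ of $P$ on $V$ that verifiably satisfies the following.*

1. *Its maximum degree is at most $n^{1/s+\varepsilon}$, and all its $s$-clubs are closed.*
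2. *Every $s$-club has at most $n^{r/s+\varepsilon}$ vertices or at least $n/\log^{s+1}n$ vertices.*
3. *Let $U$ be any union of at most $c\kappa$ blocks. Among any $\kappa$ pairwise disjoint unmarked pairs, some pair is joined by a path of length $s$ whose internal vertices lie in $C\setminus U$.*

The second property forces a large club to occupy a substantial part of some block, which starts a refutation. The third ensures that discarding a few more blocks repairs the damage caused by a deletion set.

## 4. Consequences for Formulations and Decomposition Algorithms

The oracle can test whether the random choices were successful. The use of randomness therefore still leads to a collapse at the second level of the hierarchy.

**Theorem 3.** *Fix $s\ge2$, $\alpha>0$, and $\varepsilon\in(0,1)$. Attaining ratio $n^{\lceil s/2\rceil/s-\varepsilon}$ or $\Delta^{\lceil s/2\rceil-\varepsilon}$ for problem (1) is $\Sigma_2^p$-hard under randomized reductions. If an oracle algorithm attains either ratio, then $\Sigma_2^p=\Pi_2^p$. The same holds with the degeneracy in place of $\Delta$.*

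Theorem 3 covers the optimal value of every MILP relaxation that can be constructed in polynomial time, including those with auxiliary integer variables. It also covers polynomially many rounds of delayed constraint generation, whenever the master and separation problems are MILPs of polynomial size.

Replacing the penalty by a budget does not remove the difficulty, even if the budget may be greatly exceeded.

**Corollary 1.** *Fix $s\ge2$ and $\varepsilon\in(0,1)$. Unless $\Sigma_2^p=\Pi_2^p$, no oracle algorithm performs either of the following tasks.*

1. *Given $G$ and a budget $B$, find $T$ with $|T|\le n^{1-\varepsilon}B$ and*
$$\bar\omega_s(G\setminus T)\le n^{\lceil s/2\rceil/s-\varepsilon}\min_{|T'|\le B}\bar\omega_s(G\setminus T').$$
2. *Given $G$, find $T$ with $\bar\omega_s(G\setminus T)\le n/3$ whose size is within a factor $n^{1-\varepsilon}$ of the minimum.*

**Remark 2.** Our result conflicts with one published statement. Asahiro et al. (2018) report a polynomial-time $O(n^{1/2})$-approximation for maximum $s$-club for odd $s$ as well as even $s$. Suppose $\varphi$ does not depend on $a$. The set $T$ built in Appendix A.7 for $a^*=0$ can then be computed in advance. The value $\bar\omega_s(G\setminus T)$ is at most $n^{r/s+\varepsilon}$ if $\varphi$ is a tautology, and at least $(1-\varepsilon)n$ otherwise. For odd $s$ and small $\varepsilon$, this gap exceeds $n^{1/2}$ by a polynomial factor. Thus the reported guarantee for odd $s$ cannot hold unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Our proofs do not use that paper, and there is no conflict for even $s$.

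## 5. Conclusions

Assuming that the polynomial hierarchy does not collapse, a compact LP has the best possible worst-case exponent for $s$-club interdiction, even among algorithms with an NP oracle. This holds in terms of the maximum degree for every fixed $s\ge2$, and in terms of the number of vertices for $s=3$ and all even $s$. The comparison with ratio 2 for cliques measures the cost of losing heredity. The different exponents for $s=2$ and $s=3$ give a worst-case counterpart to the difficulty observed by Daemi et al. (2022).

These bounds leave room for better algorithms on particular networks. Indeed, for $s\in\{2,3\}$, Theorem 1 gives a constant ratio on graphs of bounded degeneracy. We have not determined the exponent of $n$ for odd $s\ge5$, and we have not derandomized the reduction.

## Appendix A: Proofs of Technical Results

We use the following Chernoff bounds for a binomial variable $Y$ with mean $\bar Y$:
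$$\Pr[Y\ge2\bar Y]\le e^{-\bar Y/3},\qquad \Pr[Y\le\bar Y/2]\le e^{-\bar Y/8},\qquad \Pr[Y\ge y]\le2^{-y}\ \text{ for } y\ge6\bar Y .$$

### A.1. Proof of Theorem 1

Given a deletion set $T'$, let $x$ be its incidence vector and let $\theta=\bar\omega_s(G\setminus T')$. Set $y_{vu}=1$ if $u$ and $v$ survive and are within distance $r$ in $G\setminus T'$, and $y_{vu}=0$ otherwise. This point is feasible for (2), so $z_{LP}\le z_{s,\alpha}$.

Now consider an optimal solution and its rounding $T$. Clearly $|T|\le(r+2)x(V)$. A surviving path of length at most $r$ has $x$-weight below $(r+1)/(r+2)$, so its ends satisfy $y_{vu}\ge1/(r+2)$. Hence the largest radius-$r$ ball in $G\setminus T$ has size $B\le(r+2)\theta$. Since $\beta\ge1$, it suffices to show that $|S|\le\beta B$ for every nonempty $s$-club $S$ of $G\setminus T$.

Fix $v\in S$ and take balls in $G\setminus T$. The set $S$ is covered by the radius-$r$ balls whose centers lie within distance $s-r$ of $v$. There are at most $(\Delta+1)^{s-r}$ such centers, which proves part 1.

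There are also at most $B$ centers if $s$ is even. If $s$ is odd there are at most $B^2$, because $r+1\le2r$. Thus $|S|\le B^2$ or $|S|\le B^3$, respectively. Combining this with $|S|\le n$ proves part 2.

For part 3, take degrees in $G[S]$. They are at most $B-1$ and sum to at most $2d|S|$. The number of ordered pairs at distance one or two is at most
$$\sum_{u\in S}\deg(u)^2\le2d(B-1)|S|.$$
Orient $G[S]$ with out-degrees at most $d$. The number of ordered pairs at distance three is at most
$$2\sum_{u\to w}\deg(u)\deg(w)\le2d(B-1)\sum_{u\in S}\deg(u)\le4d^2(B-1)|S|.$$
Therefore $|S|-1\le2d(B-1)$ for $s=2$, and $|S|-1\le6d^2(B-1)$ for $s=3$. □

### A.2. Proof of Proposition 1

Minimize $\theta+\alpha x(V)$ over $\theta\ge0$ and $x\in[0,1]^V$, subject to
$$\theta\ge|S|-x(H)-|S|\,x(S\setminus H)$$
for all $H$-hereditary $s$-clubs $S$ with $|S\setminus H|\le c$. These inequalities of Daemi et al. (2022) are valid for the modified problem, because deleting part of $H$ leaves a club of the same kind.

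A set $S$ is $H$-hereditary exactly when every pair $u,v\in S$ is within distance $s$ in $G[(S\setminus H)\cup\{u,v\}]$. An NP oracle can therefore separate the inequalities, and the ellipsoid method solves the LP (Grötschel et al. 1981).

Delete the vertices with $x_v\ge1/(c+2)$. There are at most $(c+2)x(V)$ of them. Every surviving club of the permitted kind satisfies
$$\theta\ge|S|\Big(1-\frac1{c+2}-\frac c{c+2}\Big)=\frac{|S|}{c+2}.\qquad\square$$

### A.3. Proof of Lemma 1

**Assigning sites to strings.** A *string* is a binary word of length at most $m$. Encode strings injectively in $\mathbb F_2^{m+1}$. Let $D=256m$ and $2^j=N/D$. Independently for each site $v$, choose a uniformly random affine map $g_v:\mathbb F_2^{m+1}\to\mathbb F_2^j$. Define
$$\Gamma(w)=\{v:g_v(w)=0\},\qquad \Gamma(A)=\bigcup_{w\in A}\Gamma(w).$$
We claim that, with probability $1-o(1)$,
$$|\Gamma(w)|\le2D\ \text{ for all }w,\qquad |\Gamma(A)|\ge2|A|\ \text{ whenever }|A|\le N/D. \tag{3}$$

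The first condition fails with probability at most $2^{m+1}e^{-D/3}$. For the second, fix $A$ with $1\le |A|=i\le N/D$. The values of $g_v$ are pairwise independent, so $v\in\Gamma(A)$ with probability at least
$$\frac{iD}{N}-\frac12\Big(\frac{iD}{N}\Big)^2\ge \frac{iD}{2N}.$$
Different sites are independent. Hence $|\Gamma(A)|<iD/4$ has probability at most $e^{-16mi}$. A union bound over $i$ and the at most $2^{(m+1)i}$ sets of size $i$ proves the claim.

A violation of (3) has a certificate of polynomial size, so the oracle can test (3). Assume from now on that it holds.

**Local conditions.** A *token* is a triple $(w,i,b)$ consisting of a string $w$, a counter $0\le i<2^m$, and $b\in\{0,1\}^m$. Each site has $O(m^2)$ Boolean *list variables*. Fix a decoding under which every assignment to them represents a list of $m$ tokens and every list is represented.

For each neighbor $u$ of $v$ and each literal $l$ of a list variable of $u$, site $v$ also has a *claim variable* $\chi_{v,l}$. Site $v$ *displays* a list for $u$ if its true claims about $u$ name exactly one literal of each list variable of $u$. The displayed list is the one those literals encode.

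A token $(w,i,b)$ in the list of $v$ is *justified* if one of the following holds:

- (J1) $v\in\Gamma(w)$.
- (J2) $|w|=m$ and $\varphi(w,b)$ is false.
- (J3) A list displayed by $v$ contains a token with string $w$ and a smaller counter.
- (J4) $|w|<m$, and the list of $v$ contains tokens with strings $w0$ and $w1$.

The local condition at $v$ is that its list contains a token with the empty string and that all its tokens are justified. This involves only variables of $v$. Since $j\le m$, a circuit of size $m^{O(1)}$ checks it, with an exponent independent of $t$. Introduce a variable for each gate to express the condition as a 3-CNF formula $\Phi_v$.

**The system.** The elements at $v$ are $\sigma_v$, both literals of each variable of $v$, and one auxiliary element per clause of $\Phi_v$. We impose the following.

- For each variable $\xi$ of $v$, add the conflict $\{\xi,\neg\xi\}$ and the rules $\sigma_v\to\xi\vee\neg\xi$, $\ \xi\to\sigma_v$, and $\neg\xi\to\sigma_v$.
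- For each clause $l_1\vee l_2\vee l_3$ with auxiliary element $e$, add $\sigma_v\to l_1\vee e$ and $e\to l_2\vee l_3$.
- For each claim variable, add $\chi_{v,l}\to l$.

The load is at most $m^{c_0}$ for an absolute constant $c_0$.

Given a consistent set $X$, call $v$ *active* if $\sigma_v\in X$. At each active site, $X$ determines a satisfying assignment of $\Phi_v$. If an active site displays a list for $u$, then $u$ is active and has that list.

**Part 1.** Let $a^*$ satisfy $\forall b\ \varphi(a^*,b)$. Let $K^*$ be the union of $\Gamma(w)$ over all prefixes $w$ of $a^*$. Then $|K^*|\le2D(m+1)\le m^3$.

Suppose some site is active but no site of $K^*$ is. Consider the tokens at active sites whose strings are prefixes of $a^*$. There is at least one, since the empty string qualifies. Choose one with the longest string and, subject to that, the smallest counter.

This token fails (J1) by the definition of $K^*$, and (J2) by the choice of $a^*$. It fails (J3) by minimality of its counter, and (J4) by maximality of its string. It is not justified, a contradiction.

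**Part 2.** Let $K$ be the set of sites outside $L$. Choose an inclusionwise maximal set $Z$ of strings satisfying
$$|Z|\le N/D,\qquad |\Gamma(Z)\cap L|\le|Z|.$$
The empty set satisfies these conditions, so $Z$ exists. By (3), $2|Z|-|K|\le|Z|$, and hence $|Z|\le|K|$.

Build a tree $\mathcal T$ of strings. Start with the empty string, and give a node $w$ the children $w0$ and $w1$ exactly when $w\in Z$ and $|w|<m$. Then $|\mathcal T|\le2|Z|+1$.

For nonempty $A\subseteq\mathcal T\setminus Z$, we have $|A\cup Z|\le3N/m^2+1\le N/D$. Maximality of $Z$ gives $|\Gamma(A\cup Z)\cap L|>|A|+|Z|$, and therefore $|\Gamma(A)\cap L|>|A|$. By Hall's theorem, there is an injection $\pi:\mathcal T\setminus Z\to L$ with $\pi(w)\in\Gamma(w)$. Extend it to an injection of $\mathcal T$ into $L$, and route the tree edges in $\Lambda_N[L]$ using (E2).

For $|w|=m$, choose $b_w$ with $\varphi(w,b_w)$ false. For shorter strings, set $b_w=0$. Place tokens as follows.

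- Each site of $L$ receives a token with the empty string. Its counter is the distance in $\Lambda_N[L]$ to the image of the root.
- For each nonroot node $w$, every site on the path from the image of its parent to $\pi(w)$ receives $(w,i,b_w)$. Here $i$ is the number of edges remaining on the path.

Each site receives $O(\log N)\le m$ tokens. Repeat tokens to fill its list. Let each site of $L$ display the actual lists of its neighbors in $L$, and set its other claim variables to false.

Tokens with positive counters satisfy (J3). A token with string $w$ and counter zero lies at $\pi(w)$. It satisfies (J1) if $w\notin Z$, (J2) if $w\in Z$ and $|w|=m$, and (J4) otherwise. Thus, with the correct gate values, $\Phi_v$ is satisfied for every $v\in L$.

At the sites of $L$, take the start elements, the true literals, and the auxiliary elements for which $l_2$ or $l_3$ is true. This set is consistent. □

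### A.4. Proof of Lemma 2

We first build a bipartite graph $P_0$ with marked pairs.

**Element gadgets.** For each element $e$, create vertices $(e,j,i,w)$ with level $j\in\{0,1,2,3\}$, group $i\in\{1,\dots,2^{4-j}\}$, and word $w\in\{1,\dots,k\}^{2^j}$. The $16k$ vertices of level zero are the ports of $e$.

For all $j\le2$ and all $i,w,w'$, mark the pair
$$\{(e,j,2i-1,w),\ (e,j,2i,w')\}$$
and join both of its vertices to $(e,j+1,i,ww')$. Call the $k^8$ disjoint pairs $\{(e,3,1,w),(e,3,2,w)\}$ the *signals* of $e$.

**Rules and conflicts.** Consider a rule $e\to f\vee g$ with $f\ne g$. For each choice of a port of $f$ and a port of $g$, mark an unused signal of $e$ and join both of its vertices to both ports. For a rule $e\to f$, use one signal for each port of $f$ in the same way. There are enough signals because $k(16k)^2\le k^8$.

For each conflict $\{e,f\}$, mark a pair consisting of one level-two vertex from each gadget.

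**Start gadgets.** At each site $v$, create the $q^2$ *points* of the affine plane $\mathbb F_q^2$. Assign a different parallel class of lines to each port of $\sigma_v$. For each line in these classes, create a vertex adjacent to its $q$ points and to the port of its class. Mark every pair of points on one of these lines, and every pair of lines in the same class.

One side of $P_0$ consists of the points and levels zero and two. The other consists of the lines and levels one and three. Each marked pair lies within one side, and its common neighbors are exactly as follows.

| Marked pair | Common neighbors in $P_0$ |
|---|---|
| Pair in one gadget at level $j\le2$ | Its concatenation at level $j+1$ |
| Signal | Its one or two assigned ports |
| Conflict pair | None |
| Two points | Their line |
| Two parallel lines | The port of their class |

For the first two rows, note that distinct groups have disjoint neighborhoods in the level below. Also, every line or signal vertex is adjacent to at most one port of any given element.

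**The pattern.** Replace each edge of $P_0$ by a path of length $r$. Then attach $q^2$ pendant *leaves* to each point, and mark all pairs of leaves attached to the same point. This defines $(P,Q)$.

The set $C_v$ consists of the $q^4$ leaves at site $v$. The block $V_v$ contains $C_v$ and all gadgets at $v$. Each subdivision vertex is placed in the block of that end of its edge which is a line or has odd level.

A block contains $O(kq)$ lines and odd-level vertices, each of degree at most $q+1$. Hence $|V_v\setminus C_v|=O(rkq^2)\le q^3$. Every vertex lies in $O(q^2)\le q^3$ edges and marked pairs. This proves part 1.

Since $P_0$ is bipartite and $2r\le s<4r$, the paths of length at most $s$ in $P$ between a marked pair of $P_0$ are precisely the subdivided two-edge paths through its common neighbors.

**Part 2.** Let $S$ be closed and $e\in X(S)$. By induction on the level, $S$ contains the entire gadget of $e$. Thus $X(S)$ contains no conflict. If a rule $e\to f\vee g$ were violated, we could choose missing ports of $f$ and $g$, or one missing port when $f=g$. The corresponding signal would have no common neighbor in $S$, contradicting closedness. So $X(S)$ is consistent.

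If $S$ contains two leaves of a point, it contains that point. Hence, if $S$ contains fewer than $2q$ points at $v$, then
$$|S\cap V_v|\le2q\cdot q^2+q^2+q^3\le4q^3.$$
Suppose instead that $S$ contains at least $2q$ points at $v$. Every parallel class then has two lines that each contain two of these points, since otherwise there would be at most $q+(q-1)$ points. For each assigned class, closedness puts both lines in $S$, and then their port. Thus $\sigma_v\in X(S)$.

**Part 3.** Take the gadgets of all elements in the consistent set, together with the start gadgets and leaves at all sites in $L$. Add each subdivided edge whose two ends have been taken. The table and consistency show that this set is closed, and it has the required inclusions. □

### A.5. Results Needed to Prove Proposition 2

Let $R$ be a random graph on $V$ with independent edges of probability $p$. Choose $p$ to be a power of $1/2$ such that
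$$\mu:=np=\Theta(n^{1/s}\log n).$$
In particular, $\mu^s=\Theta(n\log^sn)$.

Form a multigraph with three kinds of edges: those of $R$, those of $P$, and the marked pairs. Call the first kind *random* and the other two *fixed*. A *short cycle* consists of a marked pair and a path of at most $s$ edges from $R$ and $P$ joining its ends. Cycles of length two are allowed. A random edge is *spoiled* if it lies on a short cycle.

A *link* is a path of length $s$ in $R$. Set
$$\ell_0=\lceil3(c+4)/\varepsilon\rceil,\qquad \ell=4s\ell_0,\qquad \ell'=5s(s+1).$$

**Lemma 3.** *With probability $1-o(1)$, all of the following hold.*

- *(R1) The maximum degree of $R$ is at most $2\mu$.*
- *(R2) For all $A\subseteq S\subseteq V$, we have $\sum_{v\in A}\deg_{R[S]}(v)\le12p|A||S|+6|S|\log n$.*
- *(R3) Every pair is joined by $\ell+\ell'$ internally disjoint links with interiors in $C$.*
- *(R4) No unmarked pair is joined by $\ell'$ internally disjoint links that each contain a spoiled edge.*
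- *(R5) There is no union $U$ of at most $c\kappa$ blocks, together with $\kappa$ disjoint pairs, such that each pair is joined by $\ell$ internally disjoint links whose interiors all meet $U$.*

*Proof.* **(R1)** follows from the Chernoff bound and a union bound over the vertices.

**(R2).** The number of edges of $R[S]$ meeting $A$ is binomial with mean at most $p|A||S|$. It exceeds $6p|A||S|+3|S|\log n$ with probability at most $n^{-3|S|}$. The degree sum is at most twice this number. There are at most $(2n)^i$ pairs $(A,S)$ with $|S|=i$, so a union bound applies.

**(R3).** Fix $u,v$. Split $C\setminus\{u,v\}$ into $(\ell+\ell')(s-1)$ sets of size at least $\gamma n$, for a constant $\gamma>0$. We use a separate group $C_1,\dots,C_{s-1}$ of these sets for each link.

Let $\nu=\lfloor\gamma\mu/4\rfloor$ and $A_0=\{u\}$. Suppose $A_{i-1}$ has been chosen with size $\nu^{i-1}$, where $i\le s-1$. Since $p\nu^{i-1}=o(1)$, each vertex of $C_i$ independently has a neighbor in $A_{i-1}$ with probability at least $p\nu^{i-1}/2$. The expected number of such vertices is at least $2\nu^i$. Except with probability $e^{-\nu/4}$, we can choose $\nu^i$ of them as $A_i$.

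Finally, $v$ has no neighbor in $A_{s-1}$ with probability at most $\exp(-p\nu^{s-1})=\exp(-\Omega(\log^sn))$. A union bound over pairs and groups proves (R3).

**(R4).** Suppose an unmarked pair $\{u,v\}$ has $\ell'$ such links. For a submultigraph $F$ containing these links, let $e(F)$ be its number of random edges. Let $a(F)$ count the components containing neither $u$ nor $v$ in the graph formed by $V(F)$ and the fixed edges of $F$. Define
$$\psi(F)=a(F)-(1-1/s)\,e(F).$$
Initially let $F$ be the union of the links, so that $\psi(F)=0$. We add $5s$ short cycles in turn, each decreasing $\psi$ by at least $1/s$.

At each step, the cycles already added have fewer than $\ell'$ vertices in total. They therefore miss the interior of some link $W$. Choose a short cycle $Z$ through an edge of $W$. It cannot contain all of $W$, since $\{u,v\}$ is unmarked. Hence $W$ has two consecutive edges of which exactly one lies on $Z$. Let $w$ be their common vertex. In $F$, the vertex $w$ has only its two edges of $W$. It is therefore a singleton component counted by $a(F)$, and one of its edges on $Z$ is new.

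The new edges of $Z$ split into *ears*, that is, paths with distinct ends in $F$ and no internal vertex in $F$. Each ear has at most $s-1$ random edges, because one random edge of $Z$ is already in $F$.

- An ear with $j\ge1$ random edges creates $j-1$ components and merges none. It changes $\psi$ by $j/s-1\le-1/s$.
- An ear with no random edge does not increase $\psi$. If it ends at $w$ and is added first, it merges $\{w\}$ with another component and decreases $\psi$ by one.

Adding the ear at $w$ first gives the required decrease.

The final $F$ has bounded size, at most $\ell'$ fixed edges, and $\psi(F)\le-5$. There are $O(1)$ isomorphism types of such rooted multigraphs. Each has at most $n^{2+a(F)}n^{\eta\ell'}$ placements that respect the fixed edges: place $u$, $v$, and one vertex of every other component, and then follow fixed edges. The expected number of copies is at most
$$n^{2+a(F)+\eta\ell'}p^{e(F)}\le n^{3+\psi(F)}\log^{O(1)}n=o(1).$$

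**(R5).** We bound the probability that (R1) holds and (R5) fails. Consider a violating family of links. Select each of its $\kappa$ pairs independently with probability $1/(2s)$. Keep a link if its own pair is selected and none of its internal vertices belongs to a selected pair. Each link is kept with probability at least $1/(4s)$. Thus some selection keeps at least $\kappa\ell_0$ links, and we retain exactly that many.

The first and last edges of a retained link lie on no other retained link. Indeed, an end of a retained link is internal to none, the pairs are disjoint, and links of the same pair are internally disjoint.

There are at most $n^{(c+3)\kappa}$ ways to choose $U$, the pairs, and the number of retained links for each pair. Fix these choices and enumerate the links in order. Give a candidate link weight $p^j$, where $j$ is the number of its edges not used by earlier links. The product of the weights is the probability that the whole family occurs. By (R1), we need only count families of maximum degree at most $2\mu$.

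Call a vertex *old* if it lies in $U$ or on an earlier link. The number of old vertices is at most
$$c\kappa n^\eta+(s+1)\kappa\ell_0\le n^{1-\varepsilon/2}.$$
Follow the next link from one end. Its first old internal vertex exists because its interior meets $U$. That vertex is entered by a new edge, since the edge either is the first edge of the link or comes from a vertex that is not old.

There are $s-1$ possible positions for this step, and its choices have total weight at most $n^{-\varepsilon/2}\mu$. Each other step to an internal vertex has total weight at most $2\mu+np=3\mu$, counting used and new edges. The last edge is new and has weight $p$. The total weight of the candidates is therefore at most
$$(s-1)\,n^{-\varepsilon/2}\mu\,(3\mu)^{s-2}p=O(n^{-\varepsilon/2}\log^sn)\le n^{-\varepsilon/3}.$$
The probability in question is at most $n^{(c+3)\kappa-\varepsilon\ell_0\kappa/3}\le n^{-\kappa}$. □

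### A.6. Proof of Proposition 2

Let $G$ consist of $P$ and the unspoiled random edges. Conditions (R1), (R3), and (R4) can be checked in polynomial time. Violations of (R2) and (R5) have certificates of polynomial size. An oracle algorithm can thus test all five conditions, and we assume that they hold.

**Part 1.** The maximum degree is at most $2\mu+n^\eta\le n^{1/s+\varepsilon}$. A path of length at most $s$ in $G$ between a marked pair uses only edges of $P$, since any other edge on it would be spoiled. Hence every $s$-club is closed.

**Part 2.** Let $S$ be an $s$-club with $|S|>n^{r/s+\varepsilon}$. Put $\rho=|S|/n$ and
$$\lambda=12p|S|+n^\eta+6\log n .$$
Both $\lambda$ and the maximum degree of $G$ are at most $13\mu$. By (R2), every subgraph of $G[S]$ has average degree at most $\lambda$. Orient $G[S]$ with out-degrees at most $\lambda$.

Every path of length $j$, read in one of its two directions, has at least $\lceil j/2\rceil$ forward edges. There are therefore at most $|S|\,2^j\lambda^{\lceil j/2\rceil}(13\mu)^{\lfloor j/2\rfloor}$ such paths. Every pair in $S$ is joined by a path of length at most $s$, so
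$$|S|=O(\lambda^{s-r}\mu^r). \tag{4}$$

If $p|S|\le n^\eta$, then $\lambda\le19n^\eta$. In that case (4) contradicts $|S|>n^{r/s+\varepsilon}$, because $s\eta\le\varepsilon/4$. Thus $p|S|>n^\eta$ and $\lambda\le19\rho\mu$.

For $s\ge3$ we have $s-r\ge2$, and (4) gives
$$\rho n=O(\rho^2n\log^sn). \tag{5}$$

For $s=2$, take degrees in $G[S]$. Let $A$ be the set of vertices of degree above $2\lambda$, and let $Y$ be their degree sum. By (R2),
$$Y\le\lambda|A|+6|S|\log n\le Y/2+6|S|\log n.$$
Hence $Y\le12|S|\log n$, and
$$|S|(|S|-1)\le\sum_{v\in S}\deg(v)^2\le4\lambda^2|S|+156\mu|S|\log n .$$
Since $|S|>n^{1/2+\varepsilon}$, this implies $|S|\le8\lambda^2$, which again gives (5).

In both cases $\rho=\Omega(\log^{-s}n)$, so $|S|\ge n/\log^{s+1}n$ for large $n$.

**Part 3.** By (R3) and (R4), every unmarked pair is joined in $G$ by $\ell$ internally disjoint links with interiors in $C$. If part 3 failed, these links would violate (R5). □

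### A.7. Proof of Theorem 2

Let $h$ be as in (E1), let $c=\lceil3+96/h\rceil$, and let $\eta$ be as in Proposition 2. Apply Lemma 1 with $N=m^{2t}$, and then Lemma 2 with $k=m^{c_0}$. The pattern has $n$ vertices, where
$$Nq^4\le n\le N(q^4+q^3).$$
Since $c_0$ does not depend on $t$, we can fix $t$ so large that $2q^4\le n^\eta$. Then $m\le q\le n^\eta$, and $n$ is polynomial in $m$. Apply Proposition 2 with $C=\bigcup_vC_v$ to obtain $G$. Assume the testable conditions (3) and (R1)–(R5).

**The sentence is true.** Let $T$ contain one port of $\sigma_v$ for each $v\in K^*$. Then $|T|\le m^3\le n^\varepsilon$.

Suppose an $s$-club $S$ of $G\setminus T$ has more than $n^{r/s+\varepsilon}$ vertices. It is also an $s$-club of $G$. By Proposition 2 it is closed, and
$$|S|\ge n/\log^{s+1}n>4n/q\ge4q^3N .$$
Some block therefore contains more than $4q^3$ vertices of $S$. By Lemma 2, $X(S)$ is consistent and contains a start element. By Lemma 1, it contains $\sigma_v$ for some $v\in K^*$. This is impossible, since a port of $\sigma_v$ has been deleted.

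**The sentence is false.** Let $|T|\le n^{1-\varepsilon}$. Initially discard the sites whose blocks meet $T$. At any time, let $L$ be the set of remaining sites and let $U$ be the union of the discarded blocks. Apply the following operations for as long as possible.

- (i) If an unmarked pair outside $U$ has no path of length $s$ in $G$ with interior in $C\setminus U$, discard the sites of both its vertices.
- (ii) If a nonempty $A\subseteq L$ with $|A|\le|L|/2$ has fewer than $h|A|/4$ edges to $L\setminus A$ in $\Lambda_N$, discard $A$.

Operation (ii) is the standard pruning of an expander with faults (Bagchi et al. 2006).

Consider any stage at which (i) has been applied at most $\kappa$ times. At most $3\kappa$ sites have been discarded initially or by (i). Let $K$ be the set discarded by (ii). An edge leaving $K$ ends either at one of those at most $3\kappa$ sites or in $L$. An edge of the second kind was counted when its end in $K$ was discarded. Hence at most $24\kappa+h|K|/4$ edges leave $K$.

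We claim that $|K|\le96\kappa/h$ throughout these stages. Note first that $n\le Nn^\eta$ and $m\le n^\eta$, so
$$c\kappa m^2\le2cNn^{3\eta-\varepsilon}\le N. \tag{6}$$
If the claim holds before an application of (ii), then afterward $|K|\le N/m^2+N/2\le2N/3$. By expansion, at least $h\min\{|K|,N-|K|\}\ge h|K|/2$ edges leave $K$. Comparing the two bounds gives $|K|\le96\kappa/h$ again. Thus at most $c\kappa$ sites have been discarded.

Suppose (i) is applied $\kappa$ times. The pairs involved are disjoint. Since $U$ only grows, none of them has a path of length $s$ with interior in $C\setminus U$ after the $\kappa$-th application. This contradicts Proposition 2(3).

The process therefore stops with at most $c\kappa\le N/m^2$ discarded sites, and $\Lambda_N[L]$ has expansion at least $h/4$. By Lemmas 1(2) and 2(3), there is a closed set $S$ with
$$C\setminus U\subseteq S\subseteq V\setminus U.$$
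Its marked pairs are within distance $s$ in $G[S]$ by closedness. Its unmarked pairs are within distance $s$ in $G[S]$ because (i) no longer applies. Thus $S$ is an $s$-club that avoids $T$, and
$$|S|\ge(N-N/m^2)\,q^4\ge(1-\varepsilon)n.\qquad\square$$

### A.8. Proof of Theorem 3

Apply Theorem 2 with $\delta=\varepsilon/(s(s+3))$ in place of $\varepsilon$. We obtain
$$z_{s,\alpha}\le(1+\alpha)\,n^{r/s+\delta}\quad\text{if the sentence is true},$$
$$z_{s,\alpha}\ge\min\{1/2,\alpha\}\,n^{1-\delta}\quad\text{if it is false}.$$
These bounds differ by a factor $\Omega(n^{(s-r)/s-2\delta})$.

The degeneracy is at most $\Delta$, and $\Delta\le n^{1/s+\delta}$. Each ratio in the theorem is therefore at most $n^{(s-r)/s-3\delta}$ on these graphs, which is smaller than the gap. A bound attaining such a ratio decides the sentence. So does a policy $T$, once $f(T)$ has been evaluated with the oracle.

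Now suppose an oracle algorithm attains one of the ratios. Repeat the construction until the oracle confirms the conditions on the random choices, and then run the algorithm. This decides a $\Sigma_2^p$-complete problem without error in expected polynomial time with an NP oracle. Hence $\Sigma_2^p\subseteq\mathrm{ZPP}^{\mathrm{NP}}\subseteq\Pi_2^p$, and so $\Sigma_2^p=\Pi_2^p$. □

### A.9. Proof of Corollary 1

Apply Theorem 2 with $\delta=\varepsilon/3$ in place of $\varepsilon$.

For the first task, take $B=\lfloor n^\delta\rfloor$. The returned set has size at most $n^{1-\delta}$. The largest remaining $s$-club has size at most $n^{1-2\delta}$ if the sentence is true, and at least $n/2$ if it is false. The oracle distinguishes these cases.

For the second task, the returned set has size at most $n^{1-2\delta}$ if the sentence is true. If it is false, every feasible set has size greater than $n^{1-\delta}$.

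Either task therefore decides the sentence, and the collapse follows as in Appendix A.8. □
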